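# Polylogarithmic Grids and Solve Times for Linear-Quadratic Trajectory Optimization with Continuous-Time Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a convex optimal control problem with linear time-invariant dynamics, a linear or quadratic cost, and polyhedral path constraints can be solved in time polynomial in the number of correct digits, with the constraints satisfied exactly at all times. For each fixed problem, a $\delta$-optimal piecewise polynomial control on a grid of $\operatorname{polylog}(1/\delta)$ nodes is computed in $\operatorname{polylog}(1/\delta)$ bit operations. Only bounded inputs and strict feasibility are assumed, so state constraints of any order, dependent active constraints, singular arcs, and chattering are covered. The proof combines: (i) an exterior penalty smoothed by a barrier with a time-dependent weight; (ii) an inequality showing that slacks and multipliers stay nearly constant between two approximate returns of the state and costate; (iii) a count of the faces of a hyperplane arrangement; and (iv) a path-following method that finds the grid. We also show that two natural extensions are false. With second-order cone constraints, or with a time-varying cost matrix, every $\delta$-optimal piecewise polynomial control can need $\Omega(\delta^{-1/7})$ parameters.

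## 1 Introduction

Onboard guidance needs trajectories that obey their path constraints at all times, and it needs them quickly. Elango et al. [1] control inter-sample violation on a sparse grid by integrating a penalty, and they let time-dilation move the nodes. Their optimality guarantees concern the discretized and relaxed problem. They leave open how much optimality a sparse grid loses, and hence whether the continuous-time problem is itself tractable. Convexity does not settle this. A convex solver gains digits in polynomial time on any one grid, but if the discretization error is a power of the step size, each further digit multiplies the number of nodes.

Existing analyses fall into three groups.

- (i) Some prove convergence or algebraic rates. Examples are the Euler scheme under coercivity and independence conditions [2] and approximation schemes for continuous linear programs [3, 4].
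- (ii) Some obtain exponential rates from a known arc structure. Such rates were observed for collocation with nodes at the junctions [5], and hold for the multiple-arc method of [6] when a finite sequence of analytic arcs is supplied.
- (iii) Some treat subclasses with finitely many arcs, such as separated continuous linear programs [7] and complementarity systems with the P-property [8].

In general no finite arc structure exists. Junctions accumulate in the problems of Fuller [9] and Robbins [10], and in snap-limited motion with a velocity bound [11]. The general truncation estimates in [12] assume a rate for this accumulation.

We show that polylogarithmic grids suffice for every strictly feasible linear-quadratic problem with constant matrices, polyhedral constraints, and bounded inputs, and that such grids can be found in polylogarithmic time (Theorem 2). To our knowledge, the literature contains neither statement for this class. The central observation is that a nonconstant solution of the optimality system cannot be periodic with a short period. We prove a stable version of this fact, in which it is enough that finitely many linear functionals of the state and costate return up to a small *relative* error. There are only polylogarithmically many ways to avoid such a return.

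The result does not extend to the whole convex class of [1, Sec. 5]. Theorem 16 gives second-order cone and time-varying problems for which no placement of the nodes yields a polylogarithmic parameterization.

Several tools are borrowed: function-space central paths [13], maximum-volume bases and scaling-independent estimates [14, 15], the Fourier argument of compensated compactness [16], derivative estimates on nested intervals [17], and geometric grids [18].

## 2 Problem Formulation

This section states the problem and the main result, and replaces the problem by a family of smooth ones.

### 2.1 Notation

The accuracy is $\delta=2^{-L}$, where $L$ is a sufficiently large integer. Positive constants $C$ and $c$ depend only on the problem data and may change between occurrences. A quantity is *moderate* if its magnitude is at most $\delta^{-C}$. We write $L^{O(n)}$ for a bound $CL^{\kappa n}$ with $\kappa$ an absolute constant. For an interval $I$, its length is $|I|$, and $\alpha I$ is the concentric interval of length $\alpha|I|$. The operator $\mathrm d/\mathrm dt$ is also written $\partial$, and $\mathfrak d_t$ is the unit point mass at $t$.

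### 2.2 Optimal Control Problem

With $v=(x,u)\in\mathbb R^{n_x+n_u}$ and the horizon scaled to $[0,1]$, consider

$$
\begin{aligned}
\underset{u}{\text{minimize}}\quad&\mathcal J(u)=\Phi(x(1))+\int_0^1\Big(\tfrac12v^\top Wv+f(t)^\top v\Big)\mathrm dt\\
\text{subject to}\quad&\dot x=Ax+Bu+w(t),\\
&g:=Gv-b(t)\le0,\qquad\|u\|_\infty\le\bar u,\\
&x(0)=x_{\mathrm i},\qquad Qx(1)=x_{\mathrm f}.
\end{aligned}\tag{1}
$$

The matrices are constant, $W$ is positive semidefinite and may vanish, and $\Phi$ is convex quadratic. The functions $f,w,b$ are polynomials of degree at most $d$, and $g$ has $n_g$ components. Let $\mathcal J^\star$ be the infimum over measurable inputs, and put $n=2n_x+d+2$.

**Assumption 1.** Some feasible input satisfies all inequalities in (1) with a uniform positive margin.

**Theorem 2.** *Fix an instance of (1) with rational data that satisfies Assumption 1. There is an algorithm that, given $\delta=2^{-L}$, uses $L^{O(n)}$ bit operations and returns a grid with $L^{O(n)}$ nodes and an input $u$ such that:*

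- *(i) $u$ is a polynomial of degree $O(L)$ between consecutive nodes;*
- *(ii) all constraints of (1) hold exactly, the path constraints at every time;*
- *(iii) $\mathcal J(u)\le\mathcal J^\star+\delta$.*

*Such a grid and input also exist for real data.*

The algorithm uses constants that depend on the instance. Its output has rational coefficients, except for an added polynomial of fixed degree that enforces the terminal equality. That polynomial can be computed to $k$ digits in time polynomial in $k$ and $L$.

### 2.3 Constraint Reformulation

As in [1], we charge for the integrated violation. Introduce an extra input $\sigma\in\mathbb R^{n_g}$ and the $m=2n_u+2n_g$ slacks

$$s=(s^1,s^2,s^3,s^4)=(\bar u\mathbf 1-u,\ \bar u\mathbf 1+u,\ \sigma,\ \sigma-g).$$

With $\Gamma=\delta^{-3}$ and $\Phi_\Gamma(x)=\Phi(x)+\Gamma\|Qx-x_{\mathrm f}\|^2$, define

$$
\begin{aligned}
\mathcal J_\Gamma(u,\sigma)&=\mathcal J(u)+\Gamma\|Qx(1)-x_{\mathrm f}\|^2+\Gamma\int_0^1\mathbf 1^\top\sigma\,\mathrm dt,\\
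\mathcal B_\mu(u,\sigma)&=\mathcal J_\Gamma(u,\sigma)-\int_0^1\mu(t)\sum_i\log s_i\,\mathrm dt.
\end{aligned}\tag{2}
$$

Here $x$ is determined by the dynamics and $x(0)=x_{\mathrm i}$. The *weight* $\mu$ is always smooth and positive, with $\mu$, $1/\mu$, and $|\dot\mu|$ at most $\delta^{-30}$.

**Lemma 3.** *$\mathcal B_\mu$ has a unique minimizer, which is smooth. With $\lambda_i=\mu/s_i$, there is a costate $p$ such that $p(1)=\nabla\Phi_\Gamma(x(1))$ and*

$$Wv+f+G^\top\lambda^4+[A\ B]^\top p+(\dot p,\ \lambda^1-\lambda^2)=0,\qquad\lambda^3+\lambda^4=\Gamma\mathbf 1.\tag{3}$$

*The functions $p,\ s_i^{\pm1},\ \lambda_i^{\pm1},\ \dot s,\ \dot\lambda$ are moderate, and $\|\lambda^1-\lambda^2\|\le C\Gamma$.*

*Proof.* Minimizing pointwise over $\sigma_i$ leaves a smooth convex function of $g_i$ with derivative $\lambda^4_i\in(0,\Gamma)$. What remains is a differentiable convex functional of $u\in L^2$ plus the strictly convex barrier of the input box. It has a unique minimizer by weak compactness. This point also minimizes the barrier plus the linearization of the differentiable part, which is a pointwise problem. Defining $p$ by the adjoint equation gives (3).

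The functions $x,u$ are bounded and $0<\lambda^3_i,\lambda^4_i<\Gamma$. So (3) bounds $p$ and $\lambda^1-\lambda^2$ by $C\Gamma$. Also $\min(\lambda_i^1,\lambda_i^2)\le\mu/\bar u$ and $s^3_i,s^4_i\le2\mu/\Gamma+|g_i|$. Since $s_i\lambda_i=\mu$, all $s_i^{\pm1}$ and $\lambda_i^{\pm1}$ are moderate.

Finally, (3) says that $(u,\sigma)(t)$ minimizes a smooth function, parameterized by $(t,x,p)$, whose Hessian is at least $\min_i\mu/s_i^2$ times the identity. The implicit function theorem gives smoothness and the derivative bounds. ∎

Put
$$z=(s,\lambda)\in\mathbb R^{2m},\qquad\xi=(x,p,1,t,\dots,t^d,\Gamma)\in\mathbb R^n.$$
We call $(\xi,z)$ the *central trajectory* of $\mu$. A *trajectory* is a convex combination of central trajectories with the same $\delta$. It satisfies (3), and $\xi$ and all $z_j^{\pm1}$ are moderate.

Let $j\mapsto j'$ exchange the index of each slack with that of its multiplier. For complex vectors, and for a trajectory, define

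$$\langle y,\tilde y\rangle=\tfrac12\operatorname{Re}\sum_j\bar y_j\tilde y_{j'},\qquad\operatorname{gap}(z)=\int_0^1\langle z,z\rangle\,\mathrm dt,\qquad\mathcal M(I)=\sum_i\int_Is_i\int_I\lambda_i.$$

Thus $\langle z,z\rangle=s^\top\lambda$. By (3), every variation $(\Delta v,\Delta\sigma)$ that respects the dynamics satisfies

$$\lambda^\top\Delta s=(Wv+f)^\top\Delta v+\Gamma\mathbf 1^\top\Delta\sigma+\partial(p^\top\Delta x).\tag{4}$$

Hence $\int\lambda^\top\Delta s$ is the derivative of $\mathcal J_\Gamma$. Convexity gives $\int\langle z-\tilde z,z-\tilde z\rangle\ge0$ for any two trajectories. So the gap is convex on trajectories, and

$$\int_0^1\big(s^\top\tilde\lambda+\tilde s^\top\lambda\big)\mathrm dt\le\operatorname{gap}(z)+\operatorname{gap}(\tilde z).\tag{5}$$

Comparison with feasible inputs of (1), taken with $\sigma=0$, gives

$$\mathcal J_\Gamma(u,\sigma)\le\mathcal J^\star+\operatorname{gap}(z).\tag{6}$$

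## 3 Sparse Discretization

This section shows that a central trajectory is nearly constant on each of polylogarithmically many intervals, and that it can be computed once those intervals are known.

### 3.1 Elimination of the State

Since $u=(s^2-s^1)/2$ and $\sigma=s^3$, the dynamics, the definition of $s$, and (3) take the form
$$\dot\xi=\mathbf A\xi+\mathbf Bz,\qquad0=\mathbf C\xi+\mathbf Dz.$$
These matrices are constant and independent of $\delta$ and $\mu$. Define the polynomials
$$a(\zeta)=\det(\zeta I-\mathbf A),\qquad E(\zeta)=\mathbf C\operatorname{adj}(\zeta I-\mathbf A),\qquad R=E\mathbf B+a\mathbf D.$$
Keep a maximal set of rows of $R$ that are independent over the rational functions, and the same rows of $E$. For $J=[t_1,t_2]$, applying $E(\partial)$ to $(\partial-\mathbf A)(1_J\xi)$ gives

$$R(\partial)(1_Jz)=E(\partial)\big(\xi(t_2)\mathfrak d_{t_2}-\xi(t_1)\mathfrak d_{t_1}\big)\tag{7}$$

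in the sense of distributions.

A *basis* is a set $\beta$ of columns for which $R_\beta$ is square and $q_\beta=\det R_\beta\not\equiv0$. Put $R^\beta=\operatorname{adj}(R_\beta)R$ and $E^\beta=\operatorname{adj}(R_\beta)E$, with rows indexed by $\beta$. Then (7) holds for $(R^\beta,E^\beta)$, and the columns of $R^\beta$ in $\beta$ form $q_\beta I$. Let $r$ bound the degrees of all these matrices. Fix a power of two $\omega_0\ge1$ such that all roots of $a$ and of every $q_\beta$ have modulus at most $\omega_0/4$.

**Lemma 4.** *Let $\omega$ be real with $|\omega|\ge\omega_0$.*

*(i) $\langle y,y\rangle\ge0$ for all $y\in\ker R(\mathrm i\omega)$.*

*(ii) For every positive $\rho\in\mathbb R^{2m}$ there is a basis $\beta$ such that all nonzero entries of $R^\beta$ satisfy*

$$\rho_k|\omega|^{\deg R^\beta_{jk}}\le\rho_j|\omega|^{\deg q_\beta}.\tag{8}$$

*Proof.* (i) The retained rows have full rank at $\mathrm i\omega$, so the discarded rows also annihilate $y$. Thus $z=e^{\mathrm i\omega t}y$ and $\xi=(\mathrm i\omega I-\mathbf A)^{-1}\mathbf Bz$ solve the linear system. The last $d+2$ components of $\xi$ vanish, because they obey an unforced nilpotent equation. The computation (4) then gives $\langle y,y\rangle=v^*Wv+\partial\operatorname{Re}(x^*p)$, and $x^*p$ is constant.

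(ii) Maximize $|\omega|^{\deg q_\beta}\prod_{j\in\beta}\rho_j$. For $k\notin\beta$, Cramer's rule shows that $\pm R^\beta_{jk}$ is the minor obtained by exchanging $j$ for $k$. So (8) follows from maximality. ∎

### 3.2 Return Inequality

Let $J=[t_1,t_2]$ have length $T\le1/\omega_0$. Identify its endpoints to obtain a circle, and call their common image the *seam*. Let $\phi_\tau$ be the $T$-periodization of $e^{-|t|/\tau}/(2\tau)$. For a trajectory, set

$$
\begin{aligned}
\mathcal V(\tau)&=-\tfrac12\iint_{J\times J}\phi_\tau(t-\tilde t)\,\big\langle z(t)-z(\tilde t),\,z(t)-z(\tilde t)\big\rangle\\
&=\iint_{J\times J}\phi_\tau(t-\tilde t)\,\langle z(t),z(\tilde t)\rangle-\int_J\langle z,z\rangle.
\end{aligned}\tag{9}
$$

Since $z>0$, and $\phi_\tau\ge1/(6\tau)$ within distance $\tau$ of zero, every arc $I$ of the circle satisfies

$$\mathcal M(I)\le6|I|\big(\mathcal V(|I|)+\operatorname{gap}(z)\big).\tag{10}$$

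Let $I_h$ be the set of points of the circle within distance $h$ of the seam, and put
$$\mathcal E(h)=h^{-1}\sum_{k\ge0}8^{-k}\mathcal M(I_{2^kh}).$$
For $\alpha\in\{1,2\}$,

$$\mathcal M(I_h)\le M|I_h|^\alpha\ \text{ for all }h\quad\Longrightarrow\quad\mathcal E(h)\le CMh^{\alpha-1}.\tag{11}$$

Let $\mathcal F$ be the finite set of rows of the coefficient matrices of all $E^\beta$. Given $\varepsilon,\tau_0\in(0,1]$, put $\nu=\varepsilon(\varepsilon\tau_0)^{r+1}\min_{j,t}z_j(t)$. We call $J$ a *return interval* if

$$|\varphi\,\xi(t_2)-\varphi\,\xi(t_1)|\le\varepsilon|\varphi\,\xi(t_1)|+\nu\qquad\text{for all }\varphi\in\mathcal F.\tag{12}$$

**Lemma 5.** *For $0<\tau\le T$,*

$$\mathcal V(\tau)\le C\sum_{h=T,\,T/2,\,T/4,\dots}\varepsilon_h\min(1,\tau^2/h^2)\,\mathcal E(h)\tag{13}$$

*with $\varepsilon_h=1$. On a return interval, one may take $\varepsilon_h=\varepsilon$ for all $h\ge\varepsilon\tau_0$.*

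*Proof.* Shift time so that $t_1=0$. Let $\hat z(\omega)=\int_Je^{-\mathrm i\omega t}z\,\mathrm dt$ for $\omega\in(2\pi/T)\mathbb Z$. Parseval's identity gives
$$\mathcal V(\tau)=-\frac1T\sum_\omega\Pi(\omega)\langle\hat z,\hat z\rangle,\qquad\Pi(\omega)=\frac{\tau^2\omega^2}{1+\tau^2\omega^2}.$$
Choose a smooth even $\psi\ge0$, supported in $\frac12\le|\omega|\le2$, with $\sum_{k\in\mathbb Z}\psi(2^k\omega)=1$ for $\omega\ne0$. The functions $\psi(h\omega)$, with $h$ as in (13), sum to one on the nonzero frequencies. We bound the contribution of each $h$ separately.

*Choice of basis.* Let $|t|$ denote distance to the seam, and define
$$\rho_j=\int_Jz_j(t)\,(1+|t|/h)^{-3}\,\mathrm dt.$$
Splitting the integral dyadically gives $\sum_j\rho_j\rho_{j'}\le Ch\,\mathcal E(h)$. Take $\beta$ from Lemma 4(ii) for this $\rho$ and the frequency $1/h$. Write $q=q_\beta$.

*Boundary terms.* Write row $j$ of $E^\beta$ as $\sum_k\varphi_{jk}\zeta^k$. Test the same row of (7) against $t^k\chi(t/h)$, where $\chi$ is a fixed cutoff supported in $[-\frac12,\frac12]$ and equal to one near zero. By (8),
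$$|\varphi_{jk}\,\xi(t_1)|\le Ch^k\sum_{l:\,R^\beta_{jl}\ne0}h^{-\deg R^\beta_{jl}}\rho_l\le Ch^{k-\deg q}\rho_j.$$
The same bound holds at $t_2$. Hence $\Delta=\xi(t_2)-\xi(t_1)$ satisfies

$$|\varphi_{jk}\,\Delta|\le C\varepsilon_hh^{k-\deg q}\rho_j.\tag{14}$$

For a return interval this uses (12), together with $\rho_j\ge ch\min z$ and $h^{k-\deg q}\ge h^r$.

*Correction.* Let $e_j(\omega)=(E^\beta(\mathrm i\omega)\Delta)_j/q(\mathrm i\omega)$ for $j\in\beta$, and $e_j=0$ otherwise. By (7), $\hat z-e\in\ker R(\mathrm i\omega)$ at each nonzero frequency. Lemma 4(i) gives
$$-\langle\hat z,\hat z\rangle\le\langle e,e\rangle-2\langle\hat z,e\rangle.$$

*Summation.* Put $\vartheta=\varepsilon_h\min(1,\tau^2/h^2)$. The band contains $O(T/h)$ frequencies, and $|e_j|\le C\varepsilon_h\rho_j$ on it. So the terms $\langle e,e\rangle$ contribute at most $C\vartheta\mathcal E(h)$.

By (14) and the location of the roots of $q$, the derivative of order $l\le3$ of $\Pi(\omega)\psi(h\omega)e_j(\omega)$ is at most $C\vartheta\rho_jh^l$. Its inverse Fourier transform is therefore bounded by
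$$C\vartheta\rho_jh^{-1}(1+|t|/h)^{-3}.$$
Since $h\le T$, its periodization obeys the same bound on the circle. By Poisson summation, the terms $\langle\hat z,e\rangle$ sum to the integrals of these periodizations against $z_{j'}$. They contribute at most $C\vartheta h^{-1}\sum_j\rho_j\rho_{j'}\le C\vartheta\mathcal E(h)$. ∎

The constant in (13) does not depend on the relative sizes of the slacks and multipliers. This is why no assumption on the active constraints is needed.

### 3.3 Number of Intervals

**Lemma 6.** *Let $\varepsilon\ge\delta$, and let $1/\tau_0$ be moderate. For any trajectory, an interval of length at most $1/\omega_0$ splits into at most $C(L/\varepsilon)^n$ intervals, each of which is a return interval or has length at most $\tau_0$.*

*Proof.* Consider the hyperplanes $\varphi\,\xi=\pm\frac\nu2(1+\varepsilon)^k$, for $\varphi\in\mathcal F$ and $0\le k\le CL/\varepsilon$. The last level exceeds all values of $|\varphi\,\xi(t)|$, because $\xi$ and $1/\nu$ are moderate. A set of $K$ hyperplanes cuts $\mathbb R^n$ into $O(K^n)$ relatively open faces [19]. Two values of $\xi$ in one face satisfy (12).

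Start at the left endpoint $t_0$. Given $t_k$, let $\bar t_k$ be the supremum of the times in the interval at which $\xi$ lies in the face of $\xi(t_k)$. By continuity, $[t_k,\bar t_k]$ is a return interval or a point. Set $t_{k+1}=\bar t_k+\tau_0$, stopping at the right endpoint. No face is used twice. ∎

We say that $\mu$ is *tame* on $J$ if $|\mu^{(k)}|\le k!\,(8/|J|)^k\mu$ on $J$ for all $k\ge1$. Tameness passes to subintervals, and it implies that $\mu$ varies by a factor of at most $e^8$.

**Theorem 7.** *There are bounds $N_1=CL^{2n}$ and $N_2=CL^{3n+2}$ with the following properties.*

*(i) For any trajectory there are at most $N_1$ points such that $\mathcal M(I)\le C|I|\operatorname{gap}(z)$ for every interval $I$ with none of these points in its interior.*

*(ii) If $z$ is central and $\mu$ is tame on an interval, then that interval splits into at most $N_2$ parts, on each of which every $z_j$ varies by a factor of at most $2$.*

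*Proof.* (i) Let $Z=m\max_{j,t}z_j(t)^2$, so that $\mathcal M(I)\le Z|I|^2$ for all intervals and arcs. Cut $[0,1]$ into $\omega_0$ equal parts and apply Lemma 6 with $\tau_0=\operatorname{gap}(z)/Z$ and $\varepsilon=c/L$. The claim is immediate on the short intervals.

On a return interval, let $M$ be the supremum of $\mathcal M(I)/|I|$ over all arcs. It is finite. Use (11) with $\alpha=1$ for the $O(L)$ scales $h\ge\varepsilon\tau_0$, and with $\alpha=2$ for the others. Then (10) and (13) give
$$M\le C\big(\operatorname{gap}(z)+\varepsilon LM+Z\tau_0\big).$$
For small $c$, it follows that $M\le C\operatorname{gap}(z)$.

(ii) Write $s_i=\sqrt\mu\,e^{\theta_i}$ and $\lambda_i=\sqrt\mu\,e^{-\theta_i}$. Take $\varepsilon=c/L^2$, and choose $\tau_0$, with $1/\tau_0$ moderate, so that $\tau_0\max\|\dot\theta\|\le\varepsilon$. Cut the interval into $O(1/\varepsilon)$ parts of length at most $1/\omega_0$, on each of which $\log\mu$ has total variation at most $\varepsilon$. Apply Lemma 6 to each part. This produces at most $N_2$ intervals, and only return intervals $J$ longer than $\tau_0$ need attention.

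Let $\mu_0$ be a value of $\mu$ on $J$. For an arc $I$, put
$$X(I)=\frac1{|I|^2}\sum_i\iint_{I\times I}\big(\cosh(\theta_i(t)-\theta_i(\tilde t))-1\big),$$
and let $X^\star<\infty$ be its supremum over all arcs. Then $\mathcal M(I)\le C\mu_0(1+X^\star)|I|^2$. By (11) and (13),
$$\mathcal V(\tau)\le C\mu_0(1+X^\star)\,\varepsilon\tau\qquad(\tau_0\le\tau\le|J|).$$

For a lower bound, mark values at $\tilde t$ by a tilde and use
$$-(s_i-\tilde s_i)(\lambda_i-\tilde\lambda_i)=2\sqrt{\mu\tilde\mu}\,\big(\cosh(\theta_i-\tilde\theta_i)-1\big)-\big(\sqrt\mu-\sqrt{\tilde\mu}\big)^2.$$
The total variation of $\sqrt\mu$ on the circle is at most $C\varepsilon\sqrt{\mu_0}$. So the last term contributes at most $C\varepsilon^2\mu_0\tau$ to (9). Taking $\tau=|I|$ gives
$$X(I)\le C\varepsilon(1+X^\star)\qquad(|I|\ge\tau_0).$$

A shorter arc that avoids the seam has $X(I)\le C\varepsilon$. For a shorter arc containing the seam, $\theta$ varies by at most $\varepsilon$ on each side of it. The same holds on $I_{\tau_0/2}$, so $X(I)\le CX(I_{\tau_0/2})+C\varepsilon$. Altogether $X^\star\le C\varepsilon(1+X^\star)$, and hence $X^\star\le C\varepsilon$.

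Since $\cosh y-1\ge y^2/2$, the means of $\theta$ over a subinterval of $J$ and over either of its halves differ by at most $C\sqrt\varepsilon$. After $O(L)$ halvings the length is below $\tau_0$. Thus $\theta$ varies by at most $CL\sqrt\varepsilon$ on $J$. A small $c$ gives the claim. ∎

Lemma 5 also transfers a bound on $\mathcal M$ to smaller intervals.

**Lemma 8.** *Let $2I\subset[0,1]$ and $|2I|\le1/\omega_0$. For any trajectory and any interval $I'\subset\frac32I$,*
$$\mathcal M(I')\le C|I'|\big(\operatorname{gap}(z)+\mathcal M(2I)/|I|\big).$$

*Proof.* The Hardy–Littlewood maximal function of $F$ exceeds $y$ on a set of measure at most $C\|F\|_1/y$. So each component of $2I\setminus\frac32I$ contains a point where, for all $j$, the maximal function of $1_{2I}z_j$ is at most $C|I|^{-1}\int_{2I}z_j$. Take these two points as the endpoints of $J$. Then (11) holds with $\alpha=2$ and $M=C\mathcal M(2I)/|I|^2$. Apply (13) with $\varepsilon_h=1$, and then (10). ∎

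### 3.4 Pointwise Bounds and Parameterization

Let $z$ be central. We call $J$ *resolved* if $|J|\le1/\omega_0$, the weight is tame on $J$, and each $z_j$ varies on $J$ by a factor of at most $e^{20}$. Define
$$\operatorname{osc}(I)=\max_i\big(\max_Is_i\big/\min_Is_i\big).$$
The next three lemmas are proved in the appendices.

**Lemma 9.** *If $J$ is resolved and $1\le k<K$, then $|z_j^{(k)}|\le k!\,(CK^4/|J|)^kz_j$ on $\frac12J$.*

**Lemma 10.** *Let $2I\subset[0,1]$ and $|2I|\le1/\omega_0$, and let $\mu$ be tame on $2I$. Suppose that $\mathcal M(2I)\le H|I|^2\min_{2I}\mu$ with $H\ge1$. Then every subinterval of $I$ of length at most $c|I|/(N_2^3H)$ is resolved, and $\operatorname{osc}(I)\le CN_2^6H^3$.*

**Lemma 11.** *Let the data be rational, and let $\mu$ be a rational function of encoding length $L^{O(n)}$. Suppose that a partition of $[0,1]$ into $L^{O(n)}$ resolved dyadic intervals of length at least $\delta^7$ is given. For any fixed $k_0$, one can compute in $L^{O(n)}$ bit operations a pair $(u,\sigma)$ with positive slacks that is within $\delta^{k_0}$ of the minimizer of $\mathcal B_\mu$ in $L^2$. The pair is piecewise polynomial of degree $O(L)$, with rational coefficients, on a dyadic grid with $L^{O(n)}$ nodes.*

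## 4 Path-Following Method

Theorem 7 shows that a sparse grid exists but does not locate it. This section finds one by reducing the weight gradually, while concentrating it where the trajectory varies rapidly.

### 4.1 Choice of Weights

A *tree* $\mathcal T$ is a set of dyadic subintervals of $[0,1]$, each of length at least $\delta^6$, with two properties:

- It contains $[0,\delta^6]$, $[1-\delta^6,1]$, and all dyadic intervals of length at least $1/(2\omega_0)$.
- With each interval other than $[0,1]$, it contains the parent and the parent's neighbors of equal length.

The smallest tree has $O(L)$ members. Adding one interval to a tree forces at most five intervals of each length.

A *leaf* is a dyadic interval outside $\mathcal T$ whose parent is in $\mathcal T$. The $|\mathcal T|+1$ leaves partition $[0,1]$. The two *end leaves* have length $\delta^6/2$, and all other leaves satisfy $2I\subset[0,1]$. For $\delta^2\le\eta\le\delta^{-4}$, with $t_I$ the midpoint of $I$, set

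$$\mu(t)=\eta\sum_{I\in\mathcal T}\frac{|I|}{|I|^2+(t-t_I)^2}.\tag{15}$$

This is a weight in the sense of Section 2.3, and its central trajectory has gap at most $\pi m\eta|\mathcal T|$.

**Lemma 12.** *Let $I$ be a leaf.*

*(i) The adjacent leaves have length at least $|I|/2$.*

*(ii) On $2I$, the weight is tame and $\mu\ge\eta/(4|I|)$.*

*(iii) If $\eta/|I|\ge\delta^{-4}$, then $I$ is resolved.*

*Proof.* No member of $\mathcal T$ shorter than $I$ lies in $3I$, since it would force $I\in\mathcal T$. This gives (i). It also places all complex poles of (15) at distance at least $|I|/2$ from $2I$. So the $k$th derivative of each summand is at most $(k+1)!\,(2/|I|)^k$ times that summand, which proves tameness. The parent's summand gives the lower bound in (ii).

In case (iii), $\mu\ge\Gamma/(4\delta)$ on $I$. The bound $\|\lambda^1-\lambda^2\|\le C\Gamma$ then forces $\|u\|_\infty\le\bar u/2$ there. The identity $\mu/s_i^3+\mu/s_i^4=\Gamma$ and the bound $|s^3_i-s^4_i|\le C$ put both of these slacks in $[\mu/\Gamma,3\mu/\Gamma]$. So each $z_j$ varies by a factor of at most $3e^{16}$. ∎

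### 4.2 Algorithm and Complexity

Put $\bar N=C_1L^3N_1$ and $\Theta=C_2N_1^6N_2^6\bar N^3$, where first $C_1$ and then $C_2$ is chosen large.

> **Algorithm 1.** Let $\mathcal T$ be the smallest tree. For $\eta=\delta^{-4},\ \delta^{-4}/2,\ \dots,\ \delta^2$, run the following phase.
>
> 1. Approximate the central trajectory of (15), and estimate $\operatorname{osc}(I)$ on each leaf to within a fixed constant factor.
> 2. If an estimate exceeds $\Theta$, add one such leaf to $\mathcal T$, add the intervals it forces, and return to Step 1.
>
> Output the last approximation.

By Lemma 12(iii), no leaf of length at most $\delta^6$ is selected. So $\mathcal T$ remains a tree.

**Lemma 13.** *Throughout Algorithm 1, $|\mathcal T|\le\bar N$.*

*Proof.* We show that, while $|\mathcal T|\le\bar N$, a phase selects at most $2N_1$ leaves of any one length. There are $O(L)$ phases and $O(L)$ lengths, and a selection adds $O(L)$ intervals. The lemma then follows by induction if $C_1$ is large.

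Suppose that a phase selects $K=2N_1+1$ leaves $I_1,\dots,I_K$ of one length. Let $z^k$ be the central trajectory at the selection of $I_k$, and let $\bar z$ be the average of these trajectories. By convexity, $\operatorname{gap}(\bar z)\le\pi m\eta\bar N$.

Apply Theorem 7(i) to $\bar z$. A point is interior to at most two of the intervals $2I_k$, so some $2I_k$ has no exceptional point in its interior. Since $z^k\le K\bar z$, the trajectory $z^k$ satisfies
$$\mathcal M(2I_k)\le CK^2\bar N\eta|I_k|.$$
By Lemma 12(ii), Lemma 10 applies with $H=CN_1^2\bar N$. It gives $\operatorname{osc}(I_k)\le CN_2^6N_1^6\bar N^3$. For large $C_2$, this contradicts the selection of $I_k$. ∎

**Lemma 14.** *There is a power of two $P=L^{O(n)}$ such that, at every execution of Step 1, cutting each leaf into $P$ equal parts gives resolved intervals.*

*Proof.* Lemma 12(iii) covers the first phase and the end leaves. In a later phase, let $z^0$ be the last central trajectory of the preceding phase. The oscillation of $z^0$ is at most $C\Theta$ on each of its leaves.

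Let $I^0$ be one of those leaves, other than an end leaf. By Lemma 12(i), $2I^0$ is covered by three of them. Hence
$$\min_{2I^0}s^0_i\cdot\min_{2I^0}\lambda^0_i\ge c\eta/(\Theta^3|I^0|).$$
Both $z^0$ and the current central trajectory $z$ have gap at most $C\bar N\eta$. By (5), the trajectory $z$ satisfies
$$\mathcal M(2I^0)\le C\bar N^2\Theta^3\eta|I^0|.$$

A current leaf $I\subset I^0$ either equals $I^0$ or satisfies $2I\subset\frac32I^0$. In both cases, using Lemma 8 in the second, $\mathcal M(2I)\le C\bar N^2\Theta^3\eta|I|$. Apply Lemma 10 with $H=C\bar N^2\Theta^3$. ∎

### 4.3 Continuous-Time Feasibility

*Proof of Theorem 2.* Step 1 is executed at most $\bar N+6L+1$ times. By Lemmas 11 and 14, each approximation costs $L^{O(n)}$ bit operations. For large $k_0$, it gives the mean of every $s_i$ on every resolved part to within a factor of $2$. The ratio of the largest to the smallest mean on a leaf gives the estimate needed in Step 1.

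The final gap is at most $\pi m\bar N\delta^2$. By (6), with $k_0$ large, the output satisfies $\mathcal J_\Gamma(u,\sigma)\le\mathcal J^\star+\delta$. Since $\mathcal J$ is bounded on the input box,
$$\mathcal J(u)\le\mathcal J^\star+\delta,\qquad\int_0^1\mathbf 1^\top\sigma\le C\delta^3,\qquad\|Qx(1)-x_{\mathrm f}\|\le C\delta^{3/2}.$$
Also $\sigma>0$ and $g<\sigma$. We remove the remaining violation in three steps.

*Pointwise violation.* Consider the dyadic intervals of length $\delta$. The mean of $\sigma$ on each is $O(\delta^2)$. On those with a node in their interior, replace $u$ by its mean. This changes the primitive of $u$, and hence $x$, by $O(\delta)$ uniformly. By Jensen's inequality, the cost rises by $O(\delta)$.

On an averaged interval, the new $g$ is the old mean of $g$ plus $O(\delta)$. On any other interval, $\sigma$ is a nonnegative polynomial of degree $D=O(L)$. Markov's inequality, $\max_I|\dot\sigma_i|\le2D^2\max_I\sigma_i/|I|$, bounds its maximum by $CD^2$ times its mean. Thus $g\le C\delta$ at all times.

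*Terminal equality.* Since (1) is feasible, the terminal error of any input lies in the range of $u\mapsto Q\int_0^1e^{A(1-t)}Bu\,\mathrm dt$. Polynomials are dense, so the images of finitely many fixed polynomials span this range. They define an affine correction that removes the terminal error. For our input, it changes $u$ by $O(\delta)$ uniformly.

*Margin.* Average the input of Assumption 1 on a fine fixed dyadic grid and round its values to rationals. Call the result $u^\circ$. By the estimates just used, its corrected version keeps a positive margin.

Return the corrected version of $(1-C\delta)u+C\delta u^\circ$, with $C$ large enough for that margin to absorb all violations. This input is feasible, has $L^{O(n)}$ pieces, and costs at most $\mathcal J^\star+O(\delta)$. Increasing $L$ by a constant gives (iii).

For real data, run Algorithm 1 on exact central trajectories and use the approximant constructed in Appendix B. ∎

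**Remark 15.** A dilation factor equal to $(N-1)(t_{k+1}-t_k)$ on the $k$th interval maps the uniform grid of [1] onto any grid $t_1<\dots<t_N$. So for (1), the time-dilated parameterization of [1] with $N$ nodes and local degree at most $N$ contains an input with zero integrated violation and excess cost at most $C\exp(-cN^{1/(\kappa n)})$. This requires that the bounds on the dilation factor admit these grids.

## 5 Cone Constraints and Time-Varying Matrices

This section shows that Theorem 2 can fail if either polyhedrality or constancy of the matrices is dropped.

**Theorem 16.** *Each of the following classes contains a strictly feasible problem for which every feasible $\delta$-optimal input with $N$ polynomial pieces of degree at most $D$ satisfies $N(D+1)\ge c\,\delta^{-1/7}$:*

*(i) problem (1) with a positive semidefinite $W(t)$ that is polynomial in $t$;*

*(ii) problem (1) with $W=0$ and four additional second-order cone constraints with constant matrices.*

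*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $\dot x=u$, $x(0)=0$, and $x(1)=1$, and bound both components of $u$ by $3$. Put
$$e=t^2u-(2t-\mathrm i)x,\qquad x^\star(t)=t^2\exp\big(\mathrm i(1/t-1)\big).$$
The trajectory $x^\star$ has $|\dot x^\star|\le\sqrt5$ and $e=0$. For any other trajectory, $|\partial(x/x^\star)|=|e|/t^4$. Integrating backward from $t=1$ gives
$$|x(t)/x^\star(t)-1|\le\|e\|_{L^2}\,t^{-7/2}.$$
Suppose that $\|e\|_{L^2}^2\le14\delta$. Then $\operatorname{Re}x$ has sign $(-1)^k$ at each point $1/(1+k\pi)$ exceeding $(56\delta)^{1/7}$. So $\operatorname{Re}u$ changes sign at least $c\delta^{-1/7}$ times. A piecewise polynomial changes sign fewer than $N(D+1)$ times.

For (i), minimize $\int|e|^2$. The optimal value is zero, and $u=1$ is strictly feasible.

For (ii), add inputs $y\in\mathbb C$ and $\gamma\in\mathbb R^4$, with components bounded by $3$ and $20$, respectively. Let $(\alpha_k,\beta_k)$, for $k=1,\dots,4$, be the real and imaginary parts of the pairs $(u,\ y+2x)$ and $(y,\ -\mathrm ix)$. Impose the rotated second-order cone constraints
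$$\gamma_k(\alpha_k+4)\ge(\beta_k+4t)^2,$$
and use the affine running cost
$$\sum_k\big(\gamma_k-2t(\beta_k+4t)+t^2(\alpha_k+4)\big)\ \ge\ \sum_k\frac{(\beta_k-t\alpha_k)^2}{\alpha_k+4}\ \ge\ \frac{|e|^2}{14}.$$
The last inequality follows from $e=t(tu-y-2x)+(ty+\mathrm ix)$. The cost vanishes for $x=x^\star$, $y=-\mathrm ix^\star/t$, and $\gamma_k=t^2(\alpha_k+4)$. The input $u=1$, $y=0$, $\gamma_k=10$ is strictly feasible. ∎

## 6 Conclusions

For strictly feasible linear-quadratic problems with constant matrices, polyhedral constraints, and bounded inputs, exact continuous-time feasibility and $L$ digits of optimality cost only polynomially many nodes and operations in $L$. Cone constraints or time-varying matrices can make the number of parameters exponential in $L$.

The exponent in Theorem 2 has not been optimized, and the constants depend on the instance. We therefore make no claim about the practical speed of Algorithm 1. It remains open which cone-constrained and time-varying problems, including the landing problems of [1], admit polylogarithmic grids.

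## Appendix A. Proofs of Lemmas 9 and 10

Choose a positive $\rho$ with $\rho_j\rho_{j'}$ independent of $j$, and put $Y_j=z_j/\rho_j$. Let $y$ be $Y$ or one of its derivatives, and let $\chi$ be smooth with support in $(0,1)$. Hats now denote Fourier transforms on the line. We claim that, for $|\omega|\ge\omega_0$,

$$-\langle\widehat{\chi y},\widehat{\chi y}\rangle\le C\,\|\widehat{\chi y}\|\sum_{l=1}^r|\omega|^{-l}\big\|\widehat{\chi^{(l)}y}\big\|.\tag{A.1}$$

Take $\beta$ from Lemma 4(ii), and put $S_{jk}=R^\beta_{jk}\rho_k/\rho_j$. Then $S(\partial)y=0$, and the form $\langle\cdot,\cdot\rangle$ is nonnegative on $\ker S(\mathrm i\omega)$. Leibniz's rule gives
$$S(\partial)(\chi y)=\sum_{l\ge1}\frac{(-1)^{l+1}}{l!}S^{(l)}(\partial)(\chi^{(l)}y).$$
By (8), $\|S^{(l)}(\mathrm i\omega)\|\le C|\omega|^{-l}|q_\beta(\mathrm i\omega)|$. The columns of $S$ in $\beta$ form $q_\beta I$. So the distance from $\widehat{\chi y}$ to the kernel is at most $C$ times the sum in (A.1). It is also at most $\|\widehat{\chi y}\|$. Expanding the form at the nearest point of the kernel proves (A.1).

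Inequality (A.1) is invariant under rescaling of time. When an interval of length at most $1/\omega_0$ is rescaled to $[-1,1]$, it holds for all $|\omega|\ge1$.

*Proof of Lemma 9.* Rescale $J$ to $[-1,1]$ and take $\rho=z(0)$. Then $c\le Y_j\le C$ and $Y_jY_{j'}=\mu/\mu(0)$. Differentiating $k$ times gives
$$Y_{j'}Y_j^{(k)}+Y_jY_{j'}^{(k)}=F_{k,j}:=\frac{\mu^{(k)}}{\mu(0)}-\sum_{l=1}^{k-1}\binom klY_j^{(l)}Y_{j'}^{(k-l)}.$$
Squaring and summing yields $-\langle Y^{(k)},Y^{(k)}\rangle\ge c\|Y^{(k)}\|^2-C\|F_k\|^2$.

Let $\chi$ be a cutoff with $|\chi^{(l)}|\le C\ell^{-l}$, where $\ell\le1$. Apply (A.1) to $y=Y^{(k-1)}$, multiply by $\omega^2$, and integrate over $|\omega|\ge1/\ell$. Bound the lower frequencies by Plancherel's identity. With norms taken over the support of $\chi$, we obtain
$$-\int\chi^2\langle\dot y,\dot y\rangle\le C\ell^{-1}\|\chi\dot y\|_{L^2}\|y\|_{L^2}+C\ell^{-2}\|y\|_{L^2}^2.$$
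Therefore

$$\|\chi Y^{(k)}\|_{L^2}\le C\ell^{-1}\|Y^{(k-1)}\|_{L^2(\operatorname{supp}\chi)}+C\|\chi F_k\|_{L^2}.\tag{A.2}$$

Let $J_k$ be the centered interval of radius $0.9$ for $k=1$, and of radius $0.8-0.3(k-2)/K$ for $2\le k\le K$. Put $a_k=\|Y^{(k)}\|_{L^2(J_k)}/k!$. At step $k$, use a cutoff equal to one on $J_k$ and supported in $J_{k-1}$, where $J_0=(-1,1)$.

For $k=1$, (A.2) gives $a_1\le C$. For $k=2$,
$$\|\chi F_2\|_{L^2}\le C+C\|\chi\dot Y\|_{L^\infty}\le C+C\|\chi\ddot Y\|_{L^2}^{1/2},$$
so $a_2\le C$.

For $k\ge3$, take $\ell=c/K$. In each product in $F_k$, bound the factor of lower order $l\le k/2$ uniformly by $C\,l!\,(a_l+Ka_{l+1})$, using the Sobolev inequality. This is allowed because $l+1\le k-1$. Then
$$a_k\le CKa_{k-1}+C4^k+CK\sum_{1\le l\le k/2}(a_l+a_{l+1})a_{k-l}.$$
Let $\Lambda$ be a large constant times $K^2$. If $a_l\le\Lambda^{2l-3}$ for $2\le l<k$, the right side is at most $CK^2\Lambda^{2k-4}\le\Lambda^{2k-3}$. So the bound holds for all $2\le k\le K$. A final use of the Sobolev inequality gives $\|Y^{(k)}\|\le k!\,\Lambda^{2k}$ on $[-\frac12,\frac12]$ for $1\le k<K$. ∎

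*Proof of Lemma 10.* Rescale $2I$ to $[-1,1]$. In the new time, $M=\mathcal M(2I)\le H\min\mu$. Take $\rho_i=\int s_i$ and $\rho_{i'}=M/\rho_i$ for $i\le m$. Then $\int Y_j\le1$ for all $j$.

By Theorem 7(ii), each component of $2I\setminus I$ contains a resolved interval of length $\ell=c/N_2$. On these two intervals $Y_j\le C/\ell$. By Lemma 9, $\|Y^{(k)}\|\le C\ell^{-1-k}$ on their middle halves for $k\le3$. Choose a cutoff $\chi$ that rises from zero to one in the first middle half and falls back to zero in the second, with $|\chi^{(l)}|\le C\ell^{-l}$. Then
$$\|\widehat{\chi Y}\|\le C,\qquad\big\|\widehat{\chi^{(l)}Y}\big\|\le C\ell^{-l}(\ell|\omega|)^{-3}\quad(l\ge1).$$
Multiply (A.1) by $\omega^2$ and integrate over $|\omega|\ge1/\ell$. Using the first bound for the lower frequencies gives
$$-\int\langle\partial(\chi Y),\partial(\chi Y)\rangle\le C\ell^{-3}.$$
The two transition regions contribute $O(\ell^{-3})$ to this integral. Between them,
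$$-\langle\dot Y,\dot Y\rangle=M^{-1}\big(\mu\|\dot\theta\|^2-m\dot\mu^2/(4\mu)\big).$$
Hence $\int_I\|\dot\theta\|^2\le CN_2^3H$.

On a subinterval of $I$ of length at most $\ell_1=c/(N_2^3H)$, the function $\theta$ therefore varies by at most $1$. So the subinterval is resolved. It follows that $\max_Iz_j\le C\rho_j/\ell_1$, and
$$\frac{\max_Is_i}{\min_Is_i}\le\frac{\max_Is_i\,\max_I\lambda_i}{\min\mu}\le\frac{CH}{\ell_1^2}\le CN_2^6H^3.\qquad∎$$

## Appendix B. Proof of Lemma 11

*Approximation.* Let $k_1$ be a large integer constant. Refine each given interval dyadically toward both endpoints, until its two outermost pieces have length $\delta^{k_1}$. For each of the other $O(L)$ pieces $I$, the interval $2I$ is resolved. Cut each such piece into equal dyadic parts, their number being a large constant times $L^4$.

By Lemma 9, Taylor polynomials of degree $k_1L$ approximate the central $(u,\sigma)$ on these parts with error at most $\delta^{k_1-C}$. On the outermost pieces a constant does the same, by Lemma 3. The exponent $C$ here is independent of $k_1$. So the space $\mathcal P$ of piecewise polynomials on this grid contains a uniform $\delta^{k_1-C}$-approximant, and it has dimension $L^{O(n)}$.

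*Reduction to a convex program.* Choose $C_3$ so that the central slacks lie in $[4\delta^{C_3},\delta^{-C_3}/4]$. Let $\mathcal K\subset\mathcal P$ consist of the pairs whose slacks lie in $[\delta^{C_3},\delta^{-C_3}]$. In local Chebyshev coordinates, $\mathcal K$ lies in a ball of moderate radius and contains a ball of radius $\delta^C$ about the approximant.

On pairs whose slacks lie within a factor of $2$ of this range, $\mathcal B_\mu$ has a moderate Lipschitz constant in the uniform norm. It is also strongly convex there in $L^2$, with modulus at least $\delta^C$. So a $\delta^{k_1}$-minimizer over $\mathcal K$ lies within $\delta^{k_1/2-C}$ of the central pair in $L^2$. This is at most $\delta^{k_0}$ for large $k_1$.

We use the ellipsoid method in the following form [20, Chs. 3–4]. Let a convex body lie in a given ball of radius $2^k$ and contain some ball of radius $2^{-k}$. Let a convex function be $2^k$-Lipschitz near it. Given approximate separation, value, and gradient oracles, a point that is feasible and optimal to within $2^{-k}$ is found in oracle time polynomial in $k$ and the dimension. Here $k=O(L)$, and the small infeasibility keeps all slacks positive.

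*Oracles.* On each piece, replace $x$ by a Taylor polynomial of the required precision. The slacks become polynomials whose degree $D$ is polynomial in $L$ and in the number of digits requested. Sturm sequences either verify the bounds that define $\mathcal K$ or find a time at which one fails. Such a time gives a separating hyperplane.

It remains to integrate $\mu\log s_i$, and $\mu/s_i$ times a polynomial. Bisect each piece until, on every part, the nonconstant Taylor terms of $s_i$ at the left endpoint sum in modulus to at most half the constant term.

Factoring $s_i$ shows that a part can fail this test only if it lies within $4D$ times its length of a complex zero. So $O(D^2)$ parts fail at each level. By Markov's inequality, no part shorter than $\delta^C/D^2$ fails. Hence there are polynomially many parts.

On each part, the series for $\log s_i$ and $1/s_i$ converge geometrically. So does the Taylor series of $\mu$, by tameness. Termwise integration evaluates $\mathcal B_\mu$ and its gradient in polynomial time. ∎
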